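# The probability of Heywood cases in factor analysis with many items

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood factor analysis can estimate an error variance as zero even when the model is correct. The frequency of such Heywood cases has been studied mainly by simulation. We determine the logarithm of their probability to leading order, for normal data, a fixed number $q$ of fitted factors, $p\to\infty$ items and $n$ observations with $n/p\to\infty$. We assume that at most $q$ factors are present, that no factor is concentrated on a few items, and that communalities stay away from one. The answer depends on the loadings only through the signal-to-noise ratio $h$ of the $q$th factor. If $nh^2/p\to\infty$, the probability is $\{2\sqrt{1+h}/(2+h)\}^{n(1+o(1))}$. If $nh^2/p\to\kappa^2<\infty$, it is $\exp\{-pI(\kappa)+o(p)\}$ for an explicit function $I$. In particular, when too many factors are extracted, the probability is $(2/e)^{p/2+o(p)}$, however large the sample. For finite $\kappa$, a soft Hirose penalty leaves unchanged the exponent for underestimating an error variance by a fixed proportion.

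## 1 Introduction

Exploratory factor analysis accounts for the correlations among observed items by a few latent variables, and is a standard step in constructing psychological and educational scales. Once reliable algorithms for maximum likelihood (ML) became available, it was found that the maximum often gives some item no error variance (Jöreskog, 1967). These improper solutions are named after Heywood (1931). Van Driel (1978) traced them to sampling fluctuation, lack of fit and lack of identification. An analyst who meets one therefore needs to know how likely it would be if the model were true.

Most of what is known about this probability comes from simulation. Anderson and Gerbing (1984), Boomsma (1985) and Marsh et al. (1998) found that improper solutions in confirmatory models become rarer with more observations and more items per factor. Gagné and Hancock (2006) related their frequency to the reliability of the factors. For exploratory models, Cooperman and Waller (2022) examined the item-to-factor ratio, the number of extracted factors, the sample size and the loading pattern.

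Theoretical work has concentrated on remedies. Martin and McDonald (1975), Akaike (1987) and Hirose et al. (2011) proposed priors that keep the variances positive. Sterzinger, Kosmidis and Moustaki (2025) proved that the last two give interior estimates, and rescaled them so that the estimates are asymptotically equivalent to ML in identified models. For many items and strong factors, Bai and Li (2012) developed the asymptotic theory of ML with the variance estimates confined to a compact interval. Drton (2009) and Chen, Moustaki and Zhang (2020) described the nonstandard likelihood ratio limits caused by superfluous factors. For logistic regression, Candès and Sur (2020) located the threshold at which the ML estimate ceases to exist. We know of no explicit result on the rate at which the probability of nonexistence decays in factor analysis with many items.

This paper finds that rate on the logarithmic scale. We consider normal models with at most $q$ factors, where $q$ is fixed, each spread over many items. Communalities are bounded away from one, and the sample is much larger than the number of items. The factors may have any strength, from absent to pervasive, and the likelihood is maximised globally with no bounds on the parameters. When the $q$th factor is well above its detection threshold, the exponent is $n$ times an explicit function of its strength. When that factor is undetectable or absent, the exponent is $p(1-\log2)/2$, and further observations do not increase it. The rate is attained by samples in which the chance correlations of one item displace the weakest factor.

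Section 2 sets out the model. Section 3 states the main result and its consequence for over-extraction. Section 4 treats soft penalisation, and Section 5 concludes. All proofs are in the supplementary material that follows the references.

## 2 Exploratory factor analysis

Let $x_1,\ldots,x_n$ be independent $\mathrm N(0,\Sigma_0)$ vectors with $p$ components, where
$$\Sigma_0=\Lambda_0\Lambda_0^\top+\Psi_0 .$$
Here $\Lambda_0$ is $p\times q$ and $\Psi_0$ is diagonal with positive entries $\psi_{0j}$. The rank of $\Lambda_0$ may be less than $q$, in which case too many factors are extracted. Put $S=n^{-1}\sum_i x_ix_i^\top$. Estimating an unknown mean amounts to replacing $n$ by $n-1$ and rescaling $S$, and does not affect our results.

For $\Sigma=\Lambda\Lambda^\top+\Psi$ with $\Lambda$ of size $p\times q$, the log-likelihood is $\ell(\Sigma)=-nF(S,\Sigma)/2$ up to a constant, where
$$F(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p .$$
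Let $\Theta$ be the set of $(\Lambda,\Psi)$ with every $\psi_j>0$. Let $\bar\Theta$ be the set with every $\psi_j\ge0$ and $\Sigma$ positive definite. For $n\ge p$, the likelihood almost surely attains its maximum on $\bar\Theta$, and this equals its supremum on $\Theta$. Define
$$\mathcal H=\{\text{some maximiser has some }\psi_j=0\},\qquad \mathcal H_j=\{\text{every maximiser has }\psi_j=0\}.$$
The event that no ML estimate exists in $\Theta$ contains $\mathcal H_j$ and is contained in $\mathcal H$.

Let $h_1\ge\cdots\ge h_q\ge0$ be the eigenvalues of $\Lambda_0^\top\Psi_0^{-1}\Lambda_0$, and write $h=h_q$. The ratio $h/(1+h)$ is the squared multiple correlation between the items and the least well determined factor. Over-extraction corresponds to $h=0$.

## 3 Probability of Heywood cases

### 3.1 Exact exponents

Put $f(y)=y-1-\log y$ and
$$L(h)=\log\frac{2+h}{2\sqrt{1+h}} .$$
Let $I(\kappa)=(1-\log 2)/2$ for $0\le\kappa\le1$, and for $\kappa>1$ let
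$$I(\kappa)=\min_{1\le r\le\kappa}\left[\frac{(\kappa-r)^2}{4}-\frac12 f\Big(\frac\kappa r\Big)+\frac12 f\Big(\frac{(r+1/r)^2}{2}\Big)\right].\tag{1}$$
The sample size and the true parameters may vary with $p$.

**Theorem 3.1** (Probability of Heywood cases). *Assume that*

H1) *$q\ge1$ is fixed, $p\to\infty$ and $n/p\to\infty$;*

H2) *the largest diagonal entry of the orthogonal projection onto the column space of $\Psi_0^{-1/2}\Lambda_0$ tends to zero; and*

H3) *$\max_j(\Sigma_0)_{jj}/\psi_{0j}$ is bounded.*

*Let $\mathcal A$ be $\mathcal H$, or $\mathcal H_j$ for any sequence of items $j$.*

(i) *If $h\sqrt{n/p}\to\kappa\in[0,\infty)$, then $-\log\Pr(\mathcal A)=\{1+o(1)\}\,p\,I(\kappa)$.*

(ii) *If $h\sqrt{n/p}\to\infty$, then $-\log\Pr(\mathcal A)=\{1+o(1)\}\,n\,L(h)$.*

The proof is in Sections S1–S5. Condition H2) holds, for example, under simple structure when each factor has a growing number of items with comparable standardised loadings. Condition H3) keeps the communalities away from one. No relation among $h_1,\ldots,h_q$ is required beyond their ordering.

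The function $I$ has three phases. It is constant, about $0.153$, up to $\kappa=1$. This is the threshold at which a factor separates from the noise eigenvalues (Baik, Ben Arous and Péché, 2005). For $1\le\kappa\le2$, the minimum in (1) is at $r=1$, and
$$I(\kappa)=\frac{1+(2-\kappa)^2}{4}+\frac12\log\frac\kappa2 .$$
For $\kappa>2$, the minimiser solves $\kappa=r+\lambda-2/\lambda$ with $\lambda=r+1/r$. The two parts of the theorem join, because $I(\kappa)\sim\kappa^2/8$ as $\kappa\to\infty$ and $L(h)\sim h^2/8$ as $h\to0$.

Every item has the same exponent, whatever its communality. The exponent also differs from that of a normal approximation. Treating $\hat\psi_j$ as normal with mean $\psi_{0j}$ and variance $2\psi_{0j}^2/n$ would give $n/4$ for every $h$. When $h/(1+h)$ is $0.5$, $0.8$ and $0.9$, the true exponents are about $0.059n$, $0.294n$ and $0.553n$.

### 3.2 Over-extraction

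**Corollary 3.2.** *Fix $q$, and consider models indexed by $p$ that satisfy* H2) *and* H3) *and have fewer than $q$ factors. If $n_p/p\to\infty$, then*
$$\Pr(\text{no ML estimate exists in }\Theta)=(2/e)^{p/2+o(p)}$$
*uniformly over $n\ge n_p$.*

This follows because Theorem 3.1(i) applies, with $\kappa=0$, to every choice of $n\ge n_p$. In particular, the formula describes both the upper and the lower limit as $n\to\infty$ for a fixed large $p$. With a superfluous factor, more items reduce the probability exponentially, while more observations leave the exponent unchanged.

### 3.3 How Heywood cases arise

The following calculation for $q=1$ is informal. Setting $\psi_j=0$ makes item $j$ the factor. Relative to the independence model, this lowers $F$ by roughly the sum of the squared correlations of item $j$ with the other items. For pure noise, that sum is approximately $\chi^2_p/n$. A factor spread over all items instead fits the largest sample eigenvalue, about $1+2\sqrt{p/n}$, and lowers $F$ by about $2p/n$. The item wins when $\chi^2_p\ge2p$, which has probability $(2/e)^{p/2+o(p)}$.

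When a detectable factor is present, the most likely way for an item to win combines two deviations. The item has unusually large correlations, and the factor has an unusually small sample eigenvalue. Both (1) and $L(h)$ result from balancing their costs. The first two terms in (1) are the lower-tail rate of Maïda (2007) for a spiked Gaussian matrix.

The proof has to exclude all cheaper routes to the boundary. It also has to show that the winning item has variance exactly zero, although the likelihood can be almost flat in that variance.

## 4 Maximum softly penalised likelihood

With the penalty of Hirose et al. (2011), the softly penalised estimator of Sterzinger et al. (2025) maximises
$$\ell(\Sigma)-c_n\sum_{j=1}^p S_{jj}/\psi_j,\tag{2}$$
with $c_n=\sqrt{2/n}$. Its variance estimates are positive, so we ask how often one of them is much too small.

**Theorem 4.1.** *Assume* H1)–H3) *and $h\sqrt{n/p}\to\kappa<\infty$. Let $0\le c_n=O(n^{-1/2})$, where $c_n=0$ means ML over $\bar\Theta$. Fix $\eta\in(0,1)$. Then any maximiser $(\tilde\Lambda,\tilde\Psi)$ of* (2) *satisfies*
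$$\Pr\Big(\min_j\tilde\psi_j/\psi_{0j}\le\eta\Big)=\exp\{-pI(\kappa)+o(p)\}.$$

The proof is in Section S6. In this regime, the soft penalty removes exact zeros but does not change the exponent for severe underestimation.

## 5 Concluding remarks

Under H1)–H3), the exponent for the probability of a Heywood case is determined by $n$, $p$ and the strength of the weakest fitted factor. This gives a quantitative form to the effects of sample size, test length, factor reliability and over-extraction seen in simulations.

The results are logarithmic equivalents. The neglected terms may be large for short tests, so the formulas should not be used as calibrated $p$-values. They concern the global maximiser, and an algorithm that stops at a local maximum may behave differently. Condition H2) excludes factors carried by a bounded number of items. Samples with $n$ proportional to $p$, a growing number of factors, and logistic item response models are not covered.

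# Supplementary material

## S1 Preliminaries

By equivariance under rescaling of the items, take $\Psi_0=I$. Write
$$\Sigma_0=I+\sum_{i\le q}h_iu_iu_i^\top,$$
where $U=(u_1,\ldots,u_q)$ has orthonormal columns. Let $e_1,\ldots,e_p$ be the coordinate vectors. A uniformly random unit vector in a subspace of bounded codimension has all coordinates $o(1)$ with high probability. By H2), we can therefore choose the columns with $h_i=0$ so that $\omega=\max_k|U^\top e_k|^2\to0$.

Eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $\|\cdot\|$ is the operator norm. The *compression* of a symmetric matrix to a subspace is the restriction of its quadratic form. Deterministic claims are proved along arbitrary sequences of matrices $S$ in the stated events, passing to subsequences as needed. They therefore hold uniformly on those events.

Put $\gamma=p/n$, and set
$$\sigma=\sqrt\gamma\quad\text{in case (i)},\qquad \sigma=\frac{h}{2(1+h)}\quad\text{in case (ii)}.$$
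In case (ii), $\sqrt\gamma=o(\sigma)$ and
$$L(h)=\frac12\log\frac{(1-\sigma)^2}{1-2\sigma}\ge\frac{\sigma^2}{4}.$$
Also $L(h)=O(\sigma^2)$ when $h$ is bounded.

**The profile likelihood.** Let $d_1\ge\cdots\ge d_p$ be the reciprocals of the eigenvalues of $S^{-1/2}\Psi S^{-1/2}$, with $1/0=\infty$. The classical profile formula (Jöreskog, 1967) is
$$\min_\Lambda F(S,\Lambda\Lambda^\top+\Psi)=\sum_i f(d_i\wedge1)+\sum_{i>q}f(d_i\vee1).\tag{S1}$$
It also holds for singular $\Psi$. Indeed, the eigenvalues $d_i'$ of $\Sigma^{-1}S$ satisfy $d_{i+q}\le d_i'\le d_i$, which gives the lower bound. Equality is attained by moving those of $d_1,\ldots,d_q$ that exceed one to one.

**A high-probability event.** Write $\tilde S=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}=Z^\top Z/n$, where $Z$ has independent standard normal entries. Define
$$\|\Xi\|_*=\|\Xi\|+\Big(\sum_k\Xi_{kk}^2\Big)^{1/2}.$$
For an absolute constant $C_0$, we have $\|\tilde S-I\|_*\le C_0\sqrt\gamma$ with probability at least $1/2$. This follows from the singular value bounds of Davidson and Szarek (2001) and Markov's inequality.

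By Gaussian isoperimetry, $Z$ is within Frobenius distance $\varrho\sqrt n$ of that event with probability at least $1-e^{-n\varrho^2/2}$. In that case, for large $p$,
$$\tilde S=I+\Xi+\Gamma,\qquad\|\Xi\|_*\le C_0\sqrt\gamma,\qquad\|\Gamma\|_F\le3\varrho+\varrho^2.\tag{S2}$$
For $n\ge2p$, the smallest singular value bound of Chen and Dongarra (2005) gives
$$\Pr\{\lambda_p(\tilde S)\le y\}\le(2e\sqrt y)^{n-p+1}.\tag{S3}$$

Let $\mathcal G_C$ be the event that $\lambda_p(\tilde S)\ge1/C$ and $\tilde S=I+\Xi+\Gamma$ for some symmetric $\Xi,\Gamma$ with $\|\Xi\|_*\le C\sqrt\gamma$ and $\|\Gamma\|_F\le C\sigma$. By (S2) and (S3), for every $R$ there is a $C$ such that eventually
$$\Pr(\mathcal G_C^c)\le e^{-Rn\sigma^2}.$$

**Diagonal plus low-rank matrices.** Suppose that $X$ is a diagonal matrix plus a matrix of rank at most $r$. Delete from that diagonal matrix its $r$ entries of largest modulus, and call the result $D$. The Eckart–Young theorem gives $\|D\|_F\le\|X\|_F$. Hence
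$$\operatorname{rank}(X-D)\le2r,\qquad\|X-D\|_F\le2\|X\|_F,\qquad|\operatorname{tr}(X\Xi)|\le C_r\|X\|_F\|\Xi\|_*.\tag{S4}$$

For a point of $\bar\Theta$, put
$$\tilde\Sigma=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2},\qquad E=\tilde\Sigma^{-1}-I,\qquad t_k=(1-\psi_k)/\sigma .$$
The matrix $\tilde\Sigma-\Psi$ has rank at most $3q$, and at most $q$ of the $\psi_k$ vanish. Thus $E$ is diagonal plus a matrix of rank at most $4q$.

**Lemma A1.** *On $\mathcal G_C$, every point of $\bar\Theta$ with $F(S,\Sigma)\le F(S,\Sigma_0)+\sigma^2$ satisfies*
$$\|E\|_F+\|\tilde\Sigma-I\|_F\le C'\sigma,\qquad\sum_k(t_k^2\wedge1)\le C',\qquad\min_kt_k\ge-C'\tag{S5}$$
*for large $p$, where $C'$ depends only on $C$ and $q$.*

*Proof.* The matrix $S_1=I+\Gamma$ and its inverse are bounded, and $F(S_1,I)=O(\sigma^2)$. The hypothesis is equivalent to
$$F(S_1,\tilde\Sigma)\le F(S_1,I)+\sigma^2-\operatorname{tr}(E\Xi).$$
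Put $y=\|S_1^{1/2}\tilde\Sigma^{-1}S_1^{1/2}-I\|_F$. Since $f(1+v)\ge c\min(v^2,|v|)$ for some $c>0$, the left side is at least $c\min(y^2,y)$. Also $\|E\|_F=O(y+\sigma)$. By (S4),
$$c\min(y^2,y)\le O(\sigma^2)+O(\sqrt\gamma)(y+\sigma).$$
As $\gamma\to0$ and $\sqrt\gamma\le\sigma$, we get $y=O(\sigma)$. Then $F(S_1,\tilde\Sigma)$ is bounded, and hence so is $\|\tilde\Sigma\|$. The identity $\tilde\Sigma-I=-\tilde\Sigma E$ completes the first bound.

The second bound follows from the Eckart–Young theorem, because $\Psi-I$ and $\tilde\Sigma-I$ differ by a matrix of bounded rank.

For the third, project $e_k$ orthogonally to the $u_i$ and to the boundedly many $e_l$ with $l\ne k$ and $|t_l|>1$. The result is a vector $v=e_k+o(1)$, and
$$\psi_kv_k^2+(1-\sigma)(|v|^2-v_k^2)\le v^\top\Psi v\le v^\top\Sigma v\le\{1+O(\sigma)\}|v|^2 .$$
Thus $\psi_k\le1+O(\sigma)$. ∎

## S2 Varying one error variance

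Define
$$W=\frac{I-\tilde S^{-1}}\sigma,\qquad a_k=\tilde S^{-1/2}\Sigma_0^{-1/2}e_k,\qquad b_i=\tilde S^{-1/2}u_i,\qquad\kappa_i=\frac{h_i}{(1+h_i)\sigma},$$
and
$$M(t)=\sigma^{-1}\Big(I-\sum_k\psi_ka_ka_k^\top\Big)=W+\sum_{i\le q}\kappa_ib_ib_i^\top+\sum_kt_ka_ka_k^\top .$$
The eigenvalues of $M(t)$ are $(1-1/d_i)/\sigma$. Put $\phi_\sigma(y)=\sigma^{-2}f\{1/(1-\sigma y)\}$ and $\phi_0(y)=y^2/2$, so that $\phi_\sigma'(y)=y/(1-\sigma y)^2$. By (S1), ML minimises
$$V(t)=\sum_i\phi_\sigma\{\lambda_i(M(t))\wedge0\}+\sum_{i>q}\phi_\sigma\{\lambda_i(M(t))\vee0\}$$
over $t_k\le1/\sigma$. A Heywood case is a solution with some $t_k=1/\sigma$.

On $\mathcal G_C$, both $\|W\|$ and $\|\sum_ka_ka_k^\top\|$ are bounded. Hence $M(t)$ is bounded below whenever the $t_k$ are. At a point as in Lemma A1, we also have $S\preceq\{1+O(\sigma)\}\Sigma$. Therefore $\lambda_{q+1}(M(t))\le C''/(1+C''\sigma)$ for a constant $C''$.

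Fix an item $k$ and all $t_l$ with $l\ne k$. Write $a=a_k$, and let $M_s=M_0+saa^\top$ be the matrix with $t_k=s$. We use two objects from the classical theory of rank-one perturbations (Simon, 2005, Chapter 11).

- The measure $\rho_s$ is the spectral measure of $M_s$ at $a$. We put $\bar\rho_s=(1+s^2)\rho_s$.
- For $s\le s'$, the spectral shift $\xi_{s,s'}$ is the indicator of $\bigcup_i[\lambda_i(M_s),\lambda_i(M_{s'})]$. These intervals have disjoint interiors, by interlacing.

We allow $s'=\infty$. The upper endpoints are then $\infty$ and the eigenvalues of the compression to $a^\perp$.

**Lemma A2.** *Suppose that $t$ minimises $V$. For $0\le\tau<1/\sigma$, the following hold.*

O1) *If $s<t_k$ and $\tau\le\lambda_q(M_s)$, then $\int_{-\infty}^\tau\phi_\sigma'\,\xi_{s,t_k}\,dy\le0$.*

O2) *If $t_k<s\le1/\sigma$ and $\tau\ge\lambda_{q+1}(M_s)$, then $\int_{-\infty}^\tau\phi_\sigma'\,\xi_{t_k,s}\,dy\ge0$.*

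O3) *If $t_k<1/\sigma$ and $\tau\ge\lambda_{q+1}(M_{t_k})$, then $\int_{(-\infty,\tau]}\phi_\sigma'\,d\bar\rho_{t_k}\ge0$.*

*Proof.* The increase in $V$ from $s$ to $s'$ is the integral of $\phi_\sigma'$ over the negative parts of all the intervals and the positive parts of those with $i>q$. The latter lie below $\lambda_{q+1}(M_{s'})$, while the intervals with $i\le q$ lie above $\lambda_q(M_s)$. Since $\phi_\sigma'(y)>0$ for $y>0$, O1) and O2) follow.

For O3), apply O2) with a cut-off $\tau'>\tau$ that is not an eigenvalue. Divide by $s-t_k$, let $s\downarrow t_k$, and then let $\tau'\downarrow\tau$. ∎

For $\operatorname{Im}z>0$, put $g(z)=a^\top(z-M_0)^{-1}a$ and $\zeta=1/g$. The determinant and resolvent formulas for a rank-one perturbation give
$$\begin{aligned}
\int\frac{\operatorname{Im}z}{|y-z|^2}\,\xi_{s,s'}(y)\,dy&=\arg(\zeta-s')-\arg(\zeta-s),\\
\int\frac{\operatorname{Im}z}{|y-z|^2}\,\bar\rho_s(dy)&=\frac{(1+s^2)\operatorname{Im}\zeta}{|\zeta-s|^2}.
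\end{aligned}\tag{S6}$$

**Lemma A3.** *Suppose that $g$ converges pointwise to the Stieltjes transform of a nonzero finite measure, and that $s\le s'$ converge in $(-\infty,\infty]$. Then $\xi_{s,s'}$ converges weak-$*$ in $L^\infty$, and $\bar\rho_s$ converges vaguely. The limits depend only on the limits of $g$, $s$ and $s'$. If $s\to\infty$ and the limit of $\zeta(z)$ is $z-c-\int\nu(dy)/(z-y)$, then $\bar\rho_s\to\nu$.*

*Proof.* The right sides of (S6) extend continuously to $s,s'=\infty$, so they converge. The functions $\xi_{s,s'}$ are uniformly bounded. The measures $(1+y^2)^{-1}\bar\rho_s(dy)$ have bounded mass on the compactified line. In each case, a limit point is determined by its Poisson integral.

For $s\to\infty$, the second right side tends to $\operatorname{Im}\zeta$. Its term $\operatorname{Im}z$ corresponds to mass at infinity, and the remainder is the Poisson integral of $\nu$. ∎

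We use the same symbols for the limits. The factor $1+s^2$ preserves the sign of the score near the boundary, where the score itself may tend to zero.

Suppose that $\zeta(z)=z-\int\nu(dy)/(z-y)$, where $\nu$ has compact support and mass $x$. For real $s$ and $\tau\ge0$,
$$\int_{-\infty}^\tau y\,\xi_{s,\infty}(y)\,dy\ge\frac{\tau^2-s^2}{2}-x,\tag{S7}$$
with equality if $\rho_s$ has no mass above $\tau$.

To see this for a matrix, note that $s$ is the diagonal entry in direction $a$ and $x$ is the squared norm of the rest of that row. For large $\tau$, the integral is $(\tau^2+\operatorname{tr}M'^2-\operatorname{tr}M_s^2)/2$, where $M'$ is the compression to $a^\perp$. This gives equality, and approximation by finitely supported $\nu$ extends it to the general case. Smaller $\tau$ are covered because $0\le\xi\le1$, with $\xi=1$ above the support of $\rho_s$.

Call the vectors $a_1,\ldots,a_p,b_1,\ldots,b_q$ *separated* if their norms are bounded above and away from zero, and their pairwise inner products tend to zero uniformly. In case (i), this holds on $\mathcal G_C$, because $a_k=e_k+o(1)$ and $b_i=u_i+o(1)$.

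**Lemma A4.** *Assume $\mathcal G_C$, separation, and $\sum_l(t_l^2\wedge1)=O(1)$. Fix $k$, and put $B=M_0-W$. Let $v$ be a bounded vector whose inner products with the $b_i$ and with the $a_l$, $l\ne k$, tend to zero uniformly. Then some $v'=v+o(1)$ satisfies $Bv'=o(1)$.*

*Proof.* Fix $\epsilon>0$. Project $v$ orthogonally to the $b_i$ and to the boundedly many $a_l$ with $l\ne k$ and $|t_l|>\epsilon$. By separation, this changes $v$ by $o(1)$. The projected vector satisfies $|Bv'|=O(\epsilon)$. Now let $\epsilon\to0$ sufficiently slowly. ∎

Similarly, let $\mathcal J$ contain all $l$ with $|t_l|>\epsilon$. By interlacing and $\kappa_i\ge\kappa_q$,
$$\lambda_q(M(t))\ge\lambda_q\Big(W+\kappa_q\sum_ib_ib_i^\top\text{ compressed to }\{a_l:l\in\mathcal J\}^\perp\Big)-O(\epsilon).\tag{S8}$$

## S3 Random matrix estimates for case (i)

Let $G$ be a symmetric $p\times p$ matrix with independent centred normal entries, of variance $1/p$ above the diagonal and $2/p$ on it. Let $\mu$ be the semicircle law on $[-2,2]$. Its Stieltjes transform $m(z)$ satisfies $z=m+1/m$.

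We use three standard facts (Ben Arous and Guionnet, 1997; Davidson and Szarek, 2001).

- The empirical spectral law of $G$ leaves any given weak neighbourhood of $\mu$ with probability at most $e^{-cp^2}$, for large $p$.
- The norm $\|G\|$ converges to $2$ in probability.
- For every $R$, we have $\Pr(\|G\|>C)\le e^{-Rp}$ when $C$ is large enough.

**Lemma A5.** *In case* (i)*, $\tilde S$ and $G$ can be coupled so that, for every $R$, $\|W-G\|=o(1)$ outside an event of probability $e^{-Rp}$.*

*Proof.* We use the tridiagonal models of Dumitriu and Edelman (2002). The spectrum of $n\tilde S$ has the law of that of $BB^\top$, where $B$ is bidiagonal with independent diagonal entries $\chi_{n-i+1}$ and subdiagonal entries $\chi_{p-i}$. The spectrum of $\sqrt p\,G$ has the law of that of a symmetric tridiagonal matrix with independent diagonal entries $\sqrt2N_i$ and off-diagonal entries $\chi_{p-i}$. Here the $N_i$ are standard normal.

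Use the same variables $\chi_{p-i}$ in both models, and couple $\chi_{n-i+1}$ increasingly with $N_i$. Outside an event of probability $e^{-Rp}$, all $|N_i|$ and $\chi_{p-i}$ are $O(\sqrt p)$.

Since $p=o(n)$, moderate deviations apply to $(\chi_k^2-k)/\sqrt{2k}$ for $n-p<k\le n$. Each tail at distance $y\sqrt p$, with $y>0$ fixed, has logarithm $-py^2/2+o(p)$. By monotonicity of the coupling,
$$\chi^2_{n-i+1}=n+\sqrt{2n}\,N_i+o(\sqrt{np})$$
uniformly on our event. The tridiagonal models for $(\tilde S-I)/\sigma$ and $G$ thus differ by $o(1)$ in norm, and so do their ordered eigenvalues.

Both ensembles are orthogonally invariant, so we may give them the same independent Haar eigenvectors. Finally, $W=(\tilde S-I)/\sigma+O(\sigma)$. ∎

In case (i), we include the conclusion of Lemma A5 in $\mathcal G_C$.

For $\lambda=r+1/r$ with $r\ge1$, define
$$J_\kappa(\lambda)=\frac{(\kappa-r)^2}4-\frac12f(\kappa/r)\quad\text{if }r<\kappa,\qquad J_\kappa(\lambda)=0\quad\text{otherwise}.$$
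Then
$$I(\kappa)=\min_{\lambda\ge2}\{J_\kappa(\lambda)+f(\lambda^2/2)/2\}.$$
Put $\alpha=\kappa+1/\kappa-\lambda$ if $r<\kappa$, and $\alpha=0$ otherwise. We have
$$\begin{aligned}
J_\kappa(\lambda)&=\frac{\alpha(\kappa-\lambda)}2-\frac{\alpha^2}4+\frac12\int\log\frac{\lambda+\alpha-y}{\lambda-y}\,\mu(dy)\\
&=\frac{\alpha^2}4+\frac12\int f\Big(\frac{\lambda-y}{\lambda+\alpha-y}\Big)\mu(dy).
\end{aligned}\tag{S9}$$
For $r<\kappa$, both sides of the first equality have derivative $(r-\kappa)/2$ in $\lambda$, and both vanish at $r=\kappa$. The second equality uses $m(\lambda+\alpha)=1/\kappa$.

For a set $\mathcal J$ of items, let $Y_{\mathcal J}$ be the $q$th eigenvalue of $G+\kappa UU^\top$ after the rows and columns in $\mathcal J$ are deleted. For $q=1$, the next bound is contained in Maïda (2007).

**Lemma A6.** *Uniformly over $\mathcal J$ of bounded size,*
$$\Pr(Y_{\mathcal J}\le\lambda)\le e^{-pJ_\kappa(\lambda)+o(p)}$$
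*for each fixed $\lambda\ge2$. For fixed $\lambda<2$, the probability is eventually at most $e^{-cp^2}$.*

*Proof.* The second assertion follows from interlacing and concentration of the spectral law.

For the first, the remaining rows of $U$ are within $o(1)$ of an orthonormal frame. Up to a rotation and an $o(1)$ error, the matrix is
$$\begin{pmatrix}\kappa I_q+G_0&A^\top\\A&G'\end{pmatrix}$$
with independent Gaussian blocks. Fix $\epsilon>0$. Compress the lower block to those eigenvectors of $G'$ whose eigenvalues $y_i$ are at most $2-\epsilon$. This cannot raise the $q$th eigenvalue.

If that eigenvalue is at most $\lambda+o(1)$, the inertia formula for Schur complements gives a unit vector $v\in\mathbb R^q$ with
$$v^\top G_0v+\sum_{y_i\le2-\epsilon}\frac{(Av)_i^2}{\lambda-y_i}\le\lambda-\kappa+\epsilon .$$
We may assume $\|G\|\le C$. The slack $\epsilon$ then absorbs the $o(1)$ error and allows $v$ to be taken from a fixed finite net.

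For fixed $v$, and given $G'$, the variables $v^\top G_0v$ and $(Av)_i$ are independent centred normals with variances $2/p$ and $1/p$. Markov's inequality with parameter $p\alpha/2$ bounds the conditional probability by
$$\exp\Big\{\frac{p\alpha(\lambda-\kappa+\epsilon)}2+\frac{p\alpha^2}4\Big\}\prod_{y_i\le2-\epsilon}\Big(1+\frac\alpha{\lambda-y_i}\Big)^{-1/2}.$$
Apply concentration of the spectral law, let $\epsilon\downarrow0$, and use (S9). ∎

## S4 Upper bounds in Theorem 3.1

### S4.1 Case (i)

Work on $\mathcal H\cap\mathcal G_C$, and take a minimiser $t$ with $t_j=1/\sigma\to\infty$. We vary item $j$. Lemmas A1 and A4, with $v=a_j$, give a unit vector $a'=e_j+o(1)$ such that
$$M_0a'=Ge_j+o(1).$$
Put $s=-a'^\top M_0a'$, which is bounded, and $X_j=\sum_{k\ne j}G_{jk}^2$.

The resolvent entries of $M_0$ at $a_j$ and at $a'$ differ by $o(1)$. Along a subsequence, they converge to the transform of a probability measure, because $|M_0a'|$ is bounded. By Lemma A3, $\xi_{s,t_j}$ for direction $a_j$ has the same limit as $\xi_{s,\infty}$ for direction $a'$. Both vanish below a fixed constant.

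In direction $a'$, the matrix $M_0+sa'a'^\top$ has diagonal entry zero and squared row norm $X_j+o(1)$. Hence O1) and (S7) give
$$\tau^2/2\le X_j+o(1)\qquad\text{for all bounded }\tau\in[0,\lambda_q(M_s)].$$
As $X_j$ is bounded, $\lambda_q(M_s)\le\sqrt{2X_j}+o(1)$.

Now apply (S8). For every $\epsilon>0$, there is an $N$ such that, for large $p$, the event $\mathcal H\cap\mathcal G_C$ implies
$$Y_{\mathcal J}\le\sqrt{2X_j}+\epsilon\qquad\text{for some }j\in\mathcal J\text{ with }|\mathcal J|\le N .$$
There are $e^{o(p)}$ choices of $(j,\mathcal J)$. For each, $X_j$ and $Y_{\mathcal J}$ are independent, and $\Pr(X_j\ge x)\le e^{-pf(x)/2}$ for $x\ge1$.

On $\mathcal G_C$, the variable $Y_{\mathcal J}$ is bounded. By Lemma A6, the event $Y_{\mathcal J}\le2-\epsilon$ is negligible. Divide the remaining range into intervals $(\lambda-\epsilon,\lambda]$ with $\lambda=2,2+\epsilon,\ldots$. Each contributes at most
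$$\exp\Big[-pJ_\kappa(\lambda)-\frac p2f\{(\lambda-2\epsilon)^2/2\}+o(p)\Big].$$
Choose $C$ so that $\mathcal G_C^c$ is negligible, and let $\epsilon\downarrow0$. This gives $\Pr(\mathcal H)\le e^{-pI(\kappa)+o(p)}$.

### S4.2 Case (ii) with bounded $h$

Let $\mathcal K$ be the set of $\Sigma$ that have a representation satisfying (S5) with some $\psi_j=0$. We construct a proper competitor for each $\Sigma\in\mathcal K$.

The space $\mathcal W=\operatorname{span}(u_1,\ldots,u_q,e_j)$ has dimension $q+1$. It therefore contains some $z\ne0$ with $\Lambda^\top z=0$. Let $v$ be $z$ without its $j$th coordinate. Then $v\ne0$, since otherwise $\Sigma_{jj}=0$. Normalise $z$ so that $|v|=1$, and define
$$\Sigma_\dagger^{-1}=\Sigma_0^{-1}+\sigma zz^\top .$$

We first check that $\Sigma_\dagger$ belongs to the model. Let $U'$ be $U$ without row $j$. After row and column $j$ are deleted, $\Sigma_0^{-1}$ leaves the column space of $U'$ invariant. Its eigenvalues there are at most $1-2\sigma(1-\omega)$. The corresponding eigenvalues of $\Sigma_\dagger^{-1}$ are thus less than one.

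Taking the Schur complement of entry $(j,j)$ now shows that $\Sigma_\dagger-(I-e_je_j^\top)$ is positive definite on $\mathcal W$. It vanishes on $\mathcal W^\perp$. Subtracting a suitable positive multiple of $e_je_j^\top$ leaves a positive semidefinite matrix of rank $q$. So $\Sigma_\dagger$ has a representation in $\Theta$.

The same eigenvalue bound, after minimising over $z_j$, gives
$$z^\top\Sigma_0z\ge\{1-2\sigma(1-\omega)\}^{-1}=(1-2\sigma)^{-1}-o(\sigma).$$
Further, $\max_kv_k^2\le\omega/(1-\omega)$, and by (S5) the negative part of $t$ has bounded Euclidean norm. The Cauchy–Schwarz inequality yields
$$z^\top\Sigma z=1-\sigma\sum_{k\ne j}t_kv_k^2\le1+o(\sigma).$$
Write $\pi_\Sigma$ for the $\mathrm N(0,\Sigma)$ density. Uniformly over $\mathcal K$,
$$\int\frac{\pi_{\Sigma_0}\pi_\Sigma}{\pi_{\Sigma_\dagger}}=\{(1+\sigma z^\top\Sigma_0z)(1-\sigma z^\top\Sigma z)\}^{-1/2}\le e^{-L(h)+o(\sigma^2)}.\tag{S10}$$

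Fix $\epsilon>0$. By (S4), each matrix $E$ arising from $\mathcal K$ is the sum of a diagonal matrix and a matrix of bounded rank, both of Frobenius norm $O(\sigma)$. These matrices therefore have an $\epsilon\sigma$-net of size $e^{O(p)}$, whose points can be taken in $\mathcal K$. We have
$$F(S,\Sigma)-F(S,\Sigma_0)=\operatorname{tr}\{E(\tilde S-I)\}+\{\operatorname{tr}E-\log\det(I+E)\}.$$
On $\mathcal G_C$, moving to the nearest net point changes the first term by $O(\epsilon\sigma^2)$, by (S4). The same is true of the second term, which is convex with gradient $I-\tilde\Sigma$.

On $\mathcal H\cap\mathcal G_C$, some net point must therefore satisfy $\ell(\Sigma)\ge\ell(\Sigma_\dagger)-O(\epsilon n\sigma^2)$. Markov's inequality and (S10) give
$$\Pr(\mathcal H\cap\mathcal G_C)\le\exp\{-nL(h)+O(\epsilon n\sigma^2)+o(n\sigma^2)+O(p)\}.$$
Here $p=o(n\sigma^2)$ and $L(h)\asymp\sigma^2$. Taking $C$ large and then $\epsilon\downarrow0$ proves the bound.

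### S4.3 Case (ii) with $h\to\infty$

Fix $\epsilon\in(0,1)$. Apply (S2) with $\varrho^2=2\log h$, and (S3) with $y=h^{-1+\epsilon}$. Outside an event of probability $h^{-(1-\epsilon+o(1))n/2}$, we have
$$\lambda_p(\tilde S)\ge h^{-1+\epsilon},\qquad\|\tilde S\|=O(\log h),$$
and at most $N=O(\log^2h)$ eigenvalues of $\tilde S$ are below $1/4$. We show that these properties exclude $\mathcal H$ for large $p$.

At a maximiser, put $R=\Sigma^{-1}(S-\Sigma)\Sigma^{-1}$. The likelihood equations give $R\Lambda=0$ and $\psi_kR_{kk}=0$. Thus $S-\Sigma=\Psi R\Psi$ has zero diagonal. Also
$$\Lambda^\top S^{-1}\Lambda=\Lambda^\top\Sigma^{-1}\Lambda\preceq I .$$
So $S-\Lambda\Lambda^\top$ is positive semidefinite, with diagonal entries $\psi_k$. In particular, H3) gives $\psi_k\le S_{kk}=O(\log h)$.

Let $\mathcal J=\{k:\psi_k<1/8\}$. Since $\Sigma_0\succeq I$, the principal submatrix of $S-\Lambda\Lambda^\top$ on $\mathcal J$ has at least $|\mathcal J|-q-N$ eigenvalues of size at least $1/4$. Its trace is at most $|\mathcal J|/8$. Hence $|\mathcal J|\le2(q+N)$.

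Suppose that $\psi_j=0$. Let $l^\top$ be row $j$ of $\Lambda_0$, and let $\Lambda_0'$ consist of the other rows. The true conditional covariance given item $j$ is
$$I+\Lambda_0'(I+ll^\top)^{-1}\Lambda_0'^\top .$$
On the column space of $\Lambda_0'$, its eigenvalues are at least $(1+h)/(1+|l|^2)$. By H3), and the min–max principle on $\mathcal W$, it follows that $d_{q+1}\ge ch^\epsilon/\log h$ for some $c>0$.

Replace each $\psi_k$ by $\psi_k\vee(1/8)$, and denote the new values in (S1) by $d_i'$. They satisfy
$$d_{i+|\mathcal J|}\le d_i'\le d_i,\qquad d_{q+1}'\le8\|\tilde S\|,\qquad d_p'\ge c/(h\log h).$$
The first sum in (S1) increases by at most $|\mathcal J|f(d_p'\wedge1)=O(\log^3h)$. The second decreases by at least $f(d_{q+1})-O(\log h)$. This contradicts optimality.

Letting $\epsilon\downarrow0$ proves the bound, because $L(h)\sim\frac12\log h$. Every sequence has a subsequence on which $h$ is bounded or diverges, so the upper bounds are complete.

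## S5 Lower bounds in Theorem 3.1

Relabel the items so that $j=1$. We first give a deterministic condition for $\mathcal H_1$, and then construct laws under which it is typical.

### S5.1 A sufficient condition

Suppose that $\sigma\to\sigma_0\in[0,1/2]$. Put $\phi=\phi_{\sigma_0}$ and $s_*=1/\sigma_0\le\infty$.

**Lemma A7.** *Consider a sequence in $\mathcal G_C$ with separated vectors. Assume that, for constants $\tau_0,\tau\in(0,s_*)$ and Stieltjes transforms $g_0,g_1$ of nonzero finite measures, the following hold.*

B1) *For every $z$ with $\operatorname{Im}z>0$, the entries of $(z-W)^{-1}$ between distinct vectors among the $a_k$ and $b_i$ tend to zero uniformly. The entry at $a_k$ tends to $g_1(z)$ for $k=1$, and to $g_0(z)$ uniformly over $k\ge2$.*

B2) *The eigenvalue on the right of* (S8) *is at least $\tau_0-o(1)$ whenever $|\mathcal J|$ is bounded. The largest eigenvalue of the compression of $W+\kappa_qb_qb_q^\top$ to $\{a_1,b_1,\ldots,b_{q-1}\}^\perp$ has upper limit below $\tau$.*

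B3) *For $g_0$, we have $\int_{-\infty}^{\tau_0}\phi'\xi_{0,s}\,dy>0$ whenever $0<s\le s_*$. Also $\int_{(-\infty,\tau']}\phi'\,d\bar\rho_s<0$ whenever $s<0\le\tau'<s_*$.*

B4) *For $g_1$ and each $s\in(-\infty,s_*]$, at least one of $\int_{(-\infty,\tau]}\phi'\,d\bar\rho_s$ and $\int_{-\infty}^\tau\phi'\xi_{s,s_*}\,dy$ is negative.*

*Then $\mathcal H_1$ holds for large $p$.*

*Proof.* Take any sequence of minimisers $t$. They satisfy (S5). For an item $k$, apply Lemma A4 to $v=(z-W)^{-1}a_k$. This gives $(z-M_0)v'=a_k+o(1)$, so
$$a_k^\top(z-M_0)^{-1}a_k=a_k^\top(z-W)^{-1}a_k+o(1).$$
Thus Lemma A3 applies. The spectra are bounded below, so O1) and O2) pass to the limit. So does O3), because its integrand is upper semicontinuous at the cut-off.

Let $k\ge2$ vary arbitrarily with $p$, and suppose that $t_k\to s$. If $s<0$, then O3), with the bound on $\lambda_{q+1}$ from Section S2, contradicts B3). If $s>0$, then (S8) and B2) give $\lambda_q(M_0)\ge\tau_0-o(1)$. Comparison with $t_k=0$ through O1) again contradicts B3). Hence $\max_{k\ge2}|t_k|\to0$.

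Now vary item 1. By B2) and the min–max principle, for large $p$ we have $\lambda_{q+1}(M_s)\le\tau$ for every $s$. Suppose that $t_1<1/\sigma$ along a subsequence. Then O3), and O2) with $s=1/\sigma$, make both integrals in B4) nonnegative at a limit point of $t_1$. This is a contradiction. ∎

We combine Lemma A7 with the entropy inequality
$$\log P(\mathcal A)\ge-\{\operatorname{KL}(Q\,\|\,P)+\log2\}/Q(\mathcal A).\tag{S11}$$
Below, $u_0$ is the normalised projection of $e_1$ orthogonally to $u_1,\ldots,u_q$. Thus $u_0=e_1+o(1)$.

### S5.2 Case (i)

Choose $\tau>\lambda>2$ and $x>\tau^2/2$. Choose $\delta\in(0,1/4)$ with
$$x(1-\delta)(1-2\delta)\ge2,$$
and let $\alpha$ be as in (S9).

Let $G'$ be the compression of $G$ to $\mathcal E=\{u_0,\ldots,u_q\}^\perp$. Let $c_i$ be the projection of $Gu_i$ onto $\mathcal E$. Under the law $P$ of $G$, the matrix $G'$, the vectors $c_i\sim\mathrm N(0,I/p)$ and the entries $u_i^\top Gu_l$, $i\le l$, are independent.

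Define $Q$ by the following changes, keeping conditional independence given $G'$.

- Condition $G'$ on $\|G'\|\le2+\epsilon_0$, where $0<\epsilon_0<\min(1,\lambda-2)$.
- Give $c_0$ the conditional covariance $x(I-\delta G')/p$.
- Give $c_q$ the conditional covariance $(\lambda-G')(\lambda+\alpha-G')^{-1}/p$.
- Give $u_q^\top Gu_q$ the mean $-\alpha$.

By the semicircle law and (S9),
$$p^{-1}\operatorname{KL}(Q\,\|\,P)\to J_\kappa(\lambda)+\frac12\int f\{x(1-\delta y)\}\,\mu(dy).\tag{S12}$$
We verify the conditions of Lemma A7 with $\tau_0=2$. On $\mathcal G_C$, we may replace $W,a_1,a_k,b_i,\kappa_q$ in B1) and B2) by $G,u_0,e_k,u_i,\kappa$.

*Condition B1).* Under $Q$, the forms $c_i^\top(z-G')^{-1}c_l$ have conditional variance $O(1/p)$. Their conditional means vanish for $i\ne l$. By the Schur complement formula, the block of $(z-G)^{-1}$ on $u_0,\ldots,u_q$ is asymptotically diagonal. Its entry at $u_0$ tends to $g_1=1/(z-g_\nu)$, where
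$$\nu(dy)=x(1-\delta y)\,\mu(dy),\qquad g_\nu(z)=\int\frac{\nu(dy)}{z-y}=x(m-\delta m^2).$$
Each $e_k$ with $k\ge2$ is within $o(1)$ of $\mathcal E$, and $Q$ is invariant under rotations of $\mathcal E$. Concentration on the sphere, polarisation and a union bound over pairs give the remaining entries, with $g_0=m$.

*Condition B2).* The first part follows from the semicircle law and interlacing. For the second, compress $z-G-\kappa u_qu_q^\top$ to $\mathbb Ru_q\oplus\mathcal E$, where $z>\lambda$ is real. The Schur complement of the positive definite block $z-G'$ tends to
$$z-\kappa+\alpha-\int\frac{\lambda-y}{(\lambda+\alpha-y)(z-y)}\,\mu(dy).$$
This is strictly increasing in $z$. At $z=\lambda$, it equals $1/m(\lambda+\alpha)-\kappa\ge0$. The largest eigenvalue in B2) is therefore at most $\lambda+o(1)$.

These convergences hold in $Q$-probability. Resolvent entries are locally equicontinuous in $z$. A diagonal argument thus gives events of $Q$-probability tending to one on which B1) and B2) hold.

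*Condition B3).* Here $\phi'(y)=y$, and $\rho_s$ has mean $s$. This settles $s<0$. For $s>0$, the top of the support of $\rho_s$ is $2$ if $s\le1$, and $s+1/s$ otherwise. Use $\xi_{0,s}=\xi_{0,\infty}-\xi_{s,\infty}$ and the equality case of (S7). Then
$$\int_{-\infty}^2y\,\xi_{0,s}\,dy\ \ge\ \begin{cases}s^2/2,&0<s\le1,\\[2pt] s^2/2-\{(s+1/s)^2-4\}/2=1-1/(2s^2),&1<s<\infty.\end{cases}$$
At $s=\infty$, the integral equals one.

*Condition B4).* At $s=\infty$, the first integral is $\int y\,\nu(dy)=-x\delta<0$.

Suppose that $s$ is finite. If $\rho_s$ has no mass above $\tau$, then (S7) shows that the second integral equals $(\tau^2-s^2)/2-x<0$.

Otherwise $\rho_s$ has exactly one atom $y_s>\tau$. It solves $y_s-g_\nu(y_s)=s$ and has mass $1/\{1-g_\nu'(y_s)\}$. Put $A(y)=yg_\nu(y)-g_\nu(y)^2/2$. Then
$$\int_{(-\infty,\tau]}y\,\rho_s(dy)=s-\frac{y_s}{1-g_\nu'(y_s)}=-\frac{A'(y_s)}{1-g_\nu'(y_s)}.$$
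In terms of $m=m(y)\in(0,1)$,
$$A=x(1+m^2)(1-\delta m)-x^2m^2(1-\delta m)^2/2 .$$
By the choice of $\delta$,
$$\frac{dA}{dm}=x\{2m-\delta-3\delta m^2-xm(1-\delta m)(1-2\delta m)\}<0 .$$
As $m$ decreases in $y$, we have $A'(y_s)>0$. The first integral is therefore negative.

Apply (S11) to the events just constructed, and remove $\mathcal G_C^c$, which is negligible for large $C$. Lemma A7 shows that $\limsup\{-p^{-1}\log\Pr(\mathcal H_1)\}$ is at most the right side of (S12). Let $\delta\downarrow0$, then $x\downarrow\tau^2/2$, and then $\tau\downarrow\lambda$. The infimum over $\lambda>2$ is $I(\kappa)$, which proves part (i).

### S5.3 Case (ii)

Let $\Sigma_1$ be $\Sigma_0$ with $h_q$ replaced by $\sigma/(1-\sigma)$. Choose a unit vector $w$ orthogonal to $u_0,\ldots,u_q$ with $\max_k|w_k|\to0$. For a small fixed $\delta>0$, put
$$\beta^2=\sigma^2\phi_\sigma(1+2\delta),\qquad c=1-\delta\sigma .$$
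Let $S_*$ be the identity on the orthogonal complement of $\Pi=\operatorname{span}(u_0,w)$. In the basis $(u_0,w)$ of $\Pi$, let it equal
$$\begin{pmatrix}1&\beta\\\beta&\beta^2+c\end{pmatrix}.$$

Let $P$ be the true law of the sample, and let $Q$ be its law under the covariance $\Sigma_1+S_*-I$. Since $\Pi$ is orthogonal to the factors,
$$\operatorname{KL}(Q\,\|\,P)=\frac n2\Big\{f\Big(\frac{1-2\sigma}{1-\sigma}\Big)+\beta^2+f(c)\Big\}=nL(h)+O(\delta n\sigma^2).\tag{S13}$$
The last step uses
$$f\Big(\frac{1-2\sigma}{1-\sigma}\Big)+f\Big(\frac1{1-\sigma}\Big)=2L(h).$$

Lemmas A1–A4 and A7 are deterministic. We apply them with $\Sigma_1$ in place of $\Sigma_0$, keeping the same $\sigma$. Then $\kappa_q=1$. Under $Q$, with probability tending to one,
$$\tilde S=S_*^{1/2}(I+\Xi)S_*^{1/2},\qquad\|\Xi\|_*=O(\sqrt\gamma).$$
As $S_*-I$ has rank at most two and norm $O(\sigma)$, the event $\mathcal G_C$ holds for a suitable $C$.

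Put $W_*=(I-S_*^{-1})/\sigma$ and $a_*=S_*^{-1/2}u_0$. Because $\sqrt\gamma=o(\sigma)$,
$$W=W_*+o(1),\qquad a_1=a_*+o(1),\qquad a_k=e_k+o(1)\ \ (k\ge2),\qquad b_i=u_i+o(1).$$
The $e_k$ with $k\ge2$ are asymptotically orthogonal to $\Pi$, so the vectors are separated. Pass to a subsequence on which $\sigma\to\sigma_0$. We verify Lemma A7 with $\tau_0=1$ and $\tau=1+\delta$.

*Conditions B1) and B3).* The matrix $W_*$ is supported on $\Pi$. Thus B1) holds with $g_0(z)=1/z$, and with $g_1$ the limit of $a_*^\top(z-W_*)^{-1}a_*$. For $g_0$, the measure $\rho_s$ is a point mass at $s$, and $\xi_{0,s}$ is the indicator of $[0,s]$. This gives B3).

*Condition B2).* The first part holds because $W_*u_i=0$ for $1\le i\le q$. For the second, the line in $\Pi$ orthogonal to $a_*$ is spanned by $S_*^{1/2}w$. The compression of $W_*$ to that line is
$$\{1-(\beta^2+c)^{-1}\}/\sigma\le\beta^2/\sigma .$$
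The ratio $\beta^2/\sigma$ increases in $\sigma$, and equals $2(1-\log2)<1$ at $\sigma=1/2$, $\delta=0$. For small $\delta$, the largest eigenvalue in B2) therefore tends to one.

*Condition B4).* Put $\psi=1-\sigma s$. On $\Pi$,
$$W_*+sa_*a_*^\top=\sigma^{-1}\{I-S_*^{-1/2}\operatorname{diag}(\psi,1)S_*^{-1/2}\}.$$
Denote its eigenvalues by $y_-(s)\le y_+(s)$. At $s=1/\sigma$, they are $(1-1/c)/\sigma\le-\delta$ and $1/\sigma$. Hence $y_-(s)\le-\delta$ for every admissible $s$.

The ratio $\beta/\sigma$ is bounded away from zero, so the limit of $a_*$ is not an eigenvector of the limit of $W_*$. The limiting $\bar\rho_s$ therefore gives positive mass to the lower eigenvalue, including when $s=\infty$. If the limiting upper eigenvalue exceeds $\tau$, the first integral in B4) is negative.

Otherwise, use the identity
$$\phi_\sigma(y_-)+\phi_\sigma(y_+)=\sigma^{-2}\{f(1/\psi)+\beta^2+f(c)\}.$$
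Since $\phi_\sigma\{y_-(1/\sigma)\}=f(c)/\sigma^2$, the second integral in B4) is at most
$$\lim\{\phi_\sigma(\tau)-\beta^2/\sigma^2\}=\phi(1+\delta)-\phi(1+2\delta)<0 .$$

Lemma A7 now gives $Q(\mathcal H_1)\to1$. By (S11) and (S13),
$$-\log\Pr(\mathcal H_1)\le\{1+O(\delta)+o(1)\}\,nL(h).$$
Letting $\delta\downarrow0$ completes the proof of Theorem 3.1. ∎

## S6 Proof of Theorem 4.1

Here $\sigma=\sqrt{p/n}$. On $\mathcal G_C$, H3) gives $\max_kS_{kk}=O(1)$. Comparison with the true parameter shows that a maximiser of (2) satisfies
$$F(S,\Sigma)\le F(S,\Sigma_0)+O(pn^{-3/2})=F(S,\Sigma_0)+o(\sigma^2).$$
So Lemma A1 applies. The profile criterion is
$$V(t)+\frac{2c_n}{n\sigma^2}\sum_k\frac{S_{kk}}{1-\sigma t_k}.$$

The penalty is nondecreasing in each $t_k$, so O1) remains valid. Section S4.1 used the Heywood property only through $t_j\to\infty$. This also follows from $\psi_j\le\eta$, which proves the upper bound.

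For $\psi_k\ge\eta$, the derivative of the penalty in $t_k$ is
$$O(n^{-3/2}/\sigma)=O(p^{-3/2}\sigma^2).$$
Also $1+t_k^2=O(\sigma^{-2})$, by (S5). Whenever $\psi_k>\eta$, condition O3) therefore holds with right side $-o(1)$. The same is true of O2) with $s=(1-\eta)/\sigma$, and this $s$ tends to $s_*=\infty$.

The proof of Lemma A7 now gives $\psi_1\le\eta$ on the events constructed in Section S5.2. This proves the matching lower bound. ∎
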